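# On the Hypothesis Sets That Gain Nothing from Randomization in Adversarially Robust Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random draw from a set of classifiers can be more robust to adversarial perturbations than every classifier in the set. Gnecco Heredia et al. showed that this cannot happen for ensembles of binary classifiers whose decision regions are closed under union and intersection. We ask whether it can be ruled out for any other reason, and we study hypothesis sets that are invariant under shifts and rescalings of the input. For smooth attack norms we prove a converse. If randomization never helps, then either the set reads only one linear feature, or its closure is stable under union and intersection and consists of all classifiers that are monotone along some convex cone. For arbitrary norms and sets that treat the two labels symmetrically, we show that the only further possibility comes from a product structure of the attacker's ball. Finally, we show that the converse fails on the real line.

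## 1 Introduction

An attacker who faces a randomly drawn classifier must choose one perturbation for all possible draws. This observation motivates randomized ensembles [14, 4] and the study of mixed equilibria between attacker and defender [13].

Whether the defender gains anything depends on the hypothesis set. Gnecco Heredia, Pydi, Meunier, Negrevergne and Chevaleyre [6] give a four-point distribution on which a mixture of two linear classifiers beats every linear classifier. They also prove that a probabilistic binary classifier is never better than the best of its thresholded versions. From this they deduce that randomized ensembles are useless whenever the decision regions are closed under union and intersection [6, Section 5]. For the set of all measurable classifiers, the same thresholding appears in Bungert, García Trillos and Murray [2], and it has an antecedent in image segmentation [3].

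Other criteria fix the data distribution. These include the matching penny gap of [6], the two-classifier test of Dbouk and Shanbhag [4], and its counterpart for strategic agents [5]. Recent multiclass results [7, 17] allow all classifiers and ask which distributions produce a gain. To our knowledge, no structural condition was known to be *necessary* for a hypothesis set to gain nothing on every distribution.

Is closure under union and intersection necessary? We call a hypothesis set *pure* if its mixtures never beat it. We study the question for sets that are invariant under shifts and rescalings, as linear classifiers, decision trees and fully connected networks are.

- **From purity to closure.** Suppose the attack norm is smooth and the set is not confined to one linear feature. Then purity is equivalent to closure under union and intersection, up to approximation. The pure sets are the monotone ones, with the set of all classifiers as an extreme case. The equivalence fails for every non-smooth norm (Section 3).
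- **From smooth to arbitrary norms.** For sets that treat the labels symmetrically, we characterize purity in every norm, modulo the one-dimensional case. A pure set is a union of unrestricted or one-dimensional blocks over which the attacker's ball is a product. We also show that mixtures of linear classifiers can beat any set of VC dimension $v$ by $\Omega(v^{-2})$ (Section 4).
- **Pure families on the line.** Classifiers on $\mathbb R$ with at most $k$ label changes never gain from randomization, although they are closed under neither operation for $k\ge1$ (Section 5).

**Notation.** Convergence and closures of functions are taken in $L^1_{\rm loc}(\mathbb R^d)$ unless stated otherwise, and "a.e." refers to Lebesgue measure. We write $\overline{\rm conv}$ for the closed convex hull and $\Delta_af=f(\cdot+a)-f$. For a subspace $V$, $P_V$ is the orthogonal projection onto $V$, and $\mathcal A(V)$ is the set of all classifiers that are a.e. functions of $P_Vx$. A mollifier is a smooth, compactly supported probability density.

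## 2 Preliminaries

### 2.1 Adversarial Risk and Threat Model

Fix a norm on $\mathbb R^d$ with closed unit ball $B$ and dual norm $\|u\|_*=\max_{z\in B}u\cdot z$. Let $B_\epsilon(x)=x+\epsilon B$. The norm is *smooth* if it is differentiable away from $0$, as $\ell_q$ is for $1<q<\infty$.

A *classifier* is a Borel map $h:\mathbb R^d\to\{0,1\}$. A *probabilistic classifier* is a Borel map $p:\mathbb R^d\to[0,1]$ giving the probability of label $1$. The attacker knows $p$ but not the outcome of the draw. For a distribution $\rho$ on $\mathbb R^d\times\{0,1\}$, the loss and risk are
$$\ell_\epsilon((x,y),p)=\sup_{B_\epsilon(x)}|p-y|,\qquad \mathcal R_\epsilon(p)=\mathbb E_{(x,y)\sim\rho}\,\ell_\epsilon((x,y),p).$$
The loss is universally measurable, so the risk is well defined (see [15]).

A *mixture* from a nonempty hypothesis set $\mathcal H$ is a function $p(x)=\mathbb E_\omega h_\omega(x)$, where $h_\omega\in\mathcal H$ and $h_\omega(x)$ is jointly measurable. This covers randomized ensembles and weight noise. It also covers input noise when $\mathcal H$ is closed under shifts.

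### 2.2 Pure Hypothesis Sets

**Definition 1 (Purity).** $\mathcal H$ is *pure* if, for every $\rho$, every mixture $p$ from $\mathcal H$ and all $0<\epsilon<\epsilon'$,
$$\inf_{h\in\mathcal H}\mathcal R_\epsilon(h)\le \mathcal R_{\epsilon'}(p).$$

The best deterministic risk and the best mixture risk are both monotone in the budget. So purity says exactly that, for each $\rho$, they agree at all but countably many budgets. If $\mathcal H$ is not pure, then on some distribution a single mixture strictly beats all of $\mathcal H$ over an interval of budgets.

Let $\operatorname{cl}\mathcal H$ be the closure of $\mathcal H$, with classifiers identified when they agree a.e. We call $\mathcal H$

- *invariant* if $h\in\mathcal H$ implies $h(\lambda\,\cdot+t)\in\mathcal H$ for all $\lambda>0$ and $t\in\mathbb R^d$;
- *symmetric* if $g\in\operatorname{cl}\mathcal H$ implies $1-g\in\operatorname{cl}\mathcal H$;
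- a *lattice* if its decision regions are closed under union and intersection;
- *one-dimensional* if $\mathcal H\subseteq\mathcal A(V)$ for some line $V$;
- *universal* if, for any disjoint compact sets $K_0,K_1$, some member equals $y$ on $K_y$ for $y=0,1$.

For an invariant set, rescaling the data transfers a gain at one budget to any other budget.

### 2.3 Null Sets

An attacker can exploit a null set of errors, which the closure does not record. Two definitions isolate this issue.

First, $\mathcal H$ is *regular* if the following holds: whenever some $g\in\operatorname{cl}\mathcal H$ equals $y$ a.e. on a neighborhood of a compact set $K_y$, for $y=0,1$, some $h\in\mathcal H$ equals $y$ at every point of $K_y$, for $y=0,1$. Thus $\mathcal H$ is universal if and only if it is regular and $\operatorname{cl}\mathcal H=\mathcal A(\mathbb R^d)$.

Second, let $\ell^\circ_\epsilon$ and $\mathcal R^\circ_\epsilon$ be the loss and risk defined with an essential supremum, as in [2]. A closed set $\mathcal G$ of classifiers is *a.e.-pure* if $\inf_{g\in\mathcal G}\mathcal R^\circ_\epsilon(g)\le\mathcal R^\circ_{\epsilon'}(p)$ for all $\rho$, all $0<\epsilon<\epsilon'$ and all $p\in\overline{\rm conv}\,\mathcal G$.

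**Lemma 2.** *An invariant set $\mathcal H$ is pure if and only if it is regular and $\operatorname{cl}\mathcal H$ is a.e.-pure.*

Proofs that are omitted or sketched in the text are given in full in the appendices.

## 3 From Purity to Closure Under Union and Intersection

### 3.1 A Distribution That Rewards Any Small Bias

Suppose a mixture is constant on each of two connected regions and is slightly larger on one of them. The next lemma shows that a deterministic competitor must then separate the two regions exactly.

**Lemma 3 (Two plateaus).** *Let $N_0,N_1$ be disjoint nonempty finite sets with $n$ points in total. Suppose that, for each $y$, the union $O_y$ of the open $\epsilon$-balls centered on $N_y$ is connected. There is a distribution with at most $2n$ atoms such that:*

1. *Every classifier $h$ with $\mathcal R_\epsilon(h)<1/2$ equals $y$ on $O_y$ for $y=0,1$. If $\mathcal R^\circ_\epsilon(h)<1/2$, the same holds a.e.*
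2. *If $|p-b-\eta y|\le\delta$ on $N_y+2\epsilon B$ for $y=0,1$ and constants $b,\eta,\delta$, then $\mathcal R_{2\epsilon}(p)\le\frac12-\frac{\eta}{2n+2}+\delta$.*

*Proof.* Choose $a_y\in N_y$. List both $(x,0)$ and $(x,1)$ for each $x\in N_0\cup N_1$, append $(a_0,0)$ and $(a_1,1)$, and draw uniformly from these $2n+2$ entries.

A pair $(x,0),(x,1)$ costs $1$ if $h$ is constant on $B_\epsilon(x)$, and $2$ otherwise. A total loss below $n+1$ therefore makes $h$ constant on every ball and correct on the two extra entries. Connectedness gives part 1. The a.e. version is the same, since open balls that meet overlap in positive measure.

For $p$, each pair costs at most $1+2\delta$, and the extra entries together cost at most $1-\eta+2\delta$. ∎

Since $\eta$ can be arbitrarily small, the relevant object is the closed convex cone of weighted votes,
$$\mathcal W=\operatorname{cl}\{ap+b:\ a\ge0,\ b\in\mathbb R,\ p\in\operatorname{conv}\mathcal G\}.$$

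**Proposition 4.** *Let $\mathcal G$ be closed, invariant and a.e.-pure, for any norm.*

1. *Suppose a classifier $f\in\mathcal W$ equals $y$ on a nonempty connected open set $U_y$, for $y=0,1$, and $U_0\cup U_1$ has full measure. Then $f\in\mathcal G$.*
2. *Suppose $\dim V\ge2$ and $\cos(u\cdot x+\theta)\in\mathcal W$ for all $u\in V$ and $\theta\in\mathbb R$. Then $\mathcal A(V)\subseteq\mathcal G$.*

The dimension matters because two connected regions can interlace to approximate any labeling of the plane, but not of the line.

### 3.2 The Converse for Smooth Norms

For a closed convex cone $C$, let $\mathcal M(C)$ be the set of classifiers $g$ such that $g(\cdot+c)\ge g$ a.e. for every $c\in C$. The cone $\{0\}$ gives all classifiers, and the positive orthant gives the usual monotone classifiers.

**Theorem 5.** *Let the norm be smooth, and let $\mathcal H$ be invariant and not one-dimensional. The following are equivalent.*

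1. *$\mathcal H$ is pure.*
2. *$\mathcal H$ is regular and $\operatorname{cl}\mathcal H$ is a lattice.*
3. *$\mathcal H$ is regular and $\operatorname{cl}\mathcal H=\mathcal M(C)$ for a closed convex cone $C$.*

*Proof sketch.* The implication $2\Rightarrow1$ is the thresholding argument of [6, 2], and the new part is $1\Rightarrow3$. By minimax duality, a smooth mixture $p$ is matched by a random member of the set whose draw is revealed to the attacker. At small budgets, this member must be nearly monotone along every path on which $p$ increases. Zooming in produces halfspaces. Mixing and thresholding them produces their unions and intersections. ∎

**Example 1 (Every non-smooth norm gives a counterexample).** If the norm is not smooth, there are a unit vector $n$ and linearly independent $u,v$ with $u\cdot n=v\cdot n=\|u\|_*=\|v\|_*=1$. Let $\mathcal H$ consist of the classifiers $\mathbf 1\{u\cdot x>t\}$ and $\mathbf 1\{v\cdot x>t\}$, $t\in\mathbb R$. On $B_\epsilon(x)$, all of them are largest at $x+\epsilon n$ and smallest at $x-\epsilon n$. The risk of a mixture is then the average risk of its members, so $\mathcal H$ is pure. It is invariant and not one-dimensional. Its closure adds only the constants and is not a lattice.

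## 4 From Smooth to Arbitrary Norms

### 4.1 The Structure of Symmetric Pure Sets

Most hypothesis sets used in practice are symmetric. For them we can treat all norms, including $\ell_\infty$ and $\ell_1$.

**Theorem 6.** *Fix any norm. Let $\mathcal H$ be invariant and symmetric, with a member that is not a.e. constant. Then $\mathcal H$ is pure if and only if it is regular and there are nonzero subspaces $V_1,\dots,V_m$ such that*
$$\|u_1+\dots+u_m\|_*=\|u_1\|_*+\dots+\|u_m\|_*\quad\text{for all }u_j\in V_j,\tag{1}$$
*and $\operatorname{cl}\mathcal H=\mathcal G_1\cup\dots\cup\mathcal G_m$, where*

- *$\mathcal G_j=\mathcal A(V_j)$ if $\dim V_j\ge2$;*
- *$\mathcal G_j$ is a closed a.e.-pure subset of $\mathcal A(V_j)$ if $\dim V_j=1$.*

Condition (1) says that the attacker can spend the whole budget on each of the $m$ groups of features simultaneously. For $\ell_q$ attacks with $1<q<\infty$, it forces $m=1$. For $\ell_\infty$ attacks, it says that the $V_j$ use disjoint sets of coordinates. Purity of a one-dimensional block is a question about intervals in $\mathbb R$ and does not depend on the norm.

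*Proof sketch.* Consider the frequencies that occur in the members of $\mathcal H$. Each is the normal of a halfspace in the closure. If two such halfspaces can be placed in a matching penny configuration in the sense of [6], purity forces a classifier that contains every frequency in their plane. The frequencies therefore fall into finitely many subspaces. The identity $g^2=g$ then confines each classifier to one of them. ∎

### 4.2 Applications to Common Hypothesis Sets

**Corollary 7.** *Let $\mathcal H$ satisfy the assumptions of Theorem 6 and be pure.*

1. *If $\mathcal H$ has finite VC dimension, each member is a.e. a function of a single linear feature.*
2. *If $d\ge2$ and $\mathcal H$ is closed under rotations, then $\mathcal H$ is universal.*

Hence, for $d\ge2$ and every norm, randomization strictly helps on some distribution for polynomial threshold functions of any fixed positive degree. The same holds for every fixed fully connected ReLU architecture. Lemma 3 also gives a quantitative version that needs no invariance.

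**Theorem 8.** *For every norm on $\mathbb R^d$, $d\ge2$, there is $c>0$ with the following property. For every set $\mathcal F$ of classifiers of VC dimension $v<\infty$ and every $\epsilon>0$, there are a distribution with at most $(v+1)/c$ atoms and a mixture $p$ of linear classifiers such that*
$$\mathcal R_{2\epsilon}(p)\le\inf_{h\in\mathcal F}\mathcal R_\epsilon(h)-\frac{c}{(v+1)^2}.$$

**Remark 1 (The cost of derandomizing).** The authors of [6] ask how much more complex the threshold hypothesis set is than the base set. For a linear base set with $d\ge2$, Theorem 8 shows that any deterministic set matching all its mixtures has infinite VC dimension, whether or not it is built by thresholding.

## 5 Families on the Line for Which Randomization Does Not Help

Let $\mathcal S_k$ be the set of classifiers on $\mathbb R$ that change label at most $k$ times. It is invariant and symmetric. For $k\ge1$, its closure is not a lattice.

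**Theorem 9.** *For all $k\ge0$, $\epsilon>0$ and $\rho$, every mixture $p$ from $\mathcal S_k$ satisfies $\inf_{h\in\mathcal S_k}\mathcal R_\epsilon(h)\le\mathcal R_\epsilon(p)$.*

*Proof sketch.* Thresholding $p$ may create too many label changes. Instead, we flatten the peaks and valleys of $p$ that are too narrow to contain a ball, and then round by systematic sampling. ∎

So the one-dimensional exceptions in Theorems 5 and 6 cannot be removed.

**Example 2 (Decision trees).** Let $d\ge2$, and consider axis-aligned decision trees of depth at most $D\ge1$ under $\ell_q$ attacks. This set is pure if and only if $D=1$ and $q=\infty$. For $D\ge2$, it contains the indicator of a quadrant, so Corollary 7 excludes purity. For $D=1$, the blocks in Theorem 6 must be lines that include the coordinate axes, and (1) holds for the axes exactly when $q=\infty$. In that case the set is regular, and each block is a.e.-pure by Theorem 9 and Lemma 2.

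## 6 Conclusion and Future Work

For invariant hypothesis sets and smooth norms, the closure condition of [6] is essentially necessary once more than one linear feature is used. For symmetric sets, the only additional mechanism in any norm is a product structure of the attacker's ball. Three questions remain open.

**One-dimensional blocks.** We reduce the problem to the line and exhibit pure sets there, but we do not classify all of them.

**The size of the gain.** Our distributions are worst-case constructions with label noise. We do not know the best dependence on $v$ in Theorem 8.

**Asymmetric sets and non-smooth norms.** Example 1 shows that this case contains further pure sets. It would be useful to describe them all.

## References

[1] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.

[2] L. Bungert, N. García Trillos, R. Murray. The geometry of adversarial training in binary classification. arXiv:2111.13613.

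[3] T. F. Chan, S. Esedoḡlu, M. Nikolova. Algorithms for finding global minimizers of image segmentation and denoising models. *SIAM J. Appl. Math.*, 2006.

[4] H. Dbouk, N. R. Shanbhag. On the robustness of randomized ensembles to adversarial perturbations. *ICML*, 2023.

[5] J. Geary, H. Gouk. Strategic classification with randomised classifiers. arXiv:2502.01313.

[6] L. Gnecco Heredia, M. S. Pydi, L. Meunier, B. Negrevergne, Y. Chevaleyre. On the role of randomization in adversarially robust classification. *NeurIPS*, 2023.

[7] L. Gnecco Heredia, M. Sammut, M. S. Pydi, R. Pinot, B. Negrevergne, Y. Chevaleyre. Unveiling the role of randomization in multiclass adversarial classification: insights from graph theory. *AISTATS*, 2025.

[8] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[9] V. Kolmogorov, J. Thapper, S. Živný. The power of linear programming for general-valued CSPs. *SIAM J. Comput.*, 2015.

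[10] M. Laczkovich, Sz. Révész. Decompositions into the sum of periodic functions belonging to a given Banach space. *Acta Math. Hungar.*, 1990.

[11] V. Ya. Lin, A. Pinkus. Fundamentality of ridge functions. *J. Approx. Theory*, 1993.

[12] W. G. Madow. On the theory of systematic sampling, II. *Ann. Math. Statist.*, 1949.

[13] L. Meunier, M. Scetbon, R. Pinot, J. Atif, Y. Chevaleyre. Mixed Nash equilibria in the adversarial examples game. *ICML*, 2021.

[14] R. Pinot, R. Ettedgui, G. Rizk, Y. Chevaleyre, J. Atif. Randomization matters. How to defend against strong adversarial attacks. *ICML*, 2020.

[15] M. S. Pydi, V. Jog. The many faces of adversarial risk. *NeurIPS*, 2021.

[16] C. Rohwer. *Nonlinear Smoothing and Multiresolution Analysis*. Birkhäuser, 2005.

[17] Y. Zhang, Y. Zhu, Y. Yang, P. He. Countable conflict hypergraphs characterize hidden-seed randomized multiclass robustness. arXiv:2612.11274.

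## Appendix A. Null Sets and Duality

Let $p=\mathbb E_\omega f_\omega$ for jointly measurable functions with values in $[0,1]$. On a bounded set $K$, the average of $n$ independent draws has expected squared $L^2$ distance at most $|K|/n$ from $p$. So $p$ lies in the closed convex hull of the $f_\omega$. In particular, mixtures from $\mathcal H$ lie in $\overline{\rm conv}\,\mathcal H$. If $\mathcal H$ is invariant, this hull is also stable under convolution with probability densities.

**Proof of Lemma 2.** Let $\mathcal G=\operatorname{cl}\mathcal H$ and $\epsilon<\epsilon''<\epsilon'$.

Suppose $\mathcal H$ is pure. Write $p\in\overline{\rm conv}\,\mathcal G$ as a limit of finite mixtures $p_j$ from $\mathcal H$. Take a mollifier $\varphi$ supported in $(\epsilon'-\epsilon'')B$. Each $p_j*\varphi$ is a mixture from $\mathcal H$, and $p_j*\varphi\to p*\varphi$ locally uniformly. By dominated convergence,
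$$\inf_{h\in\mathcal H}\mathcal R_\epsilon(h)\le\mathcal R_{\epsilon''}(p*\varphi)\le\mathcal R^\circ_{\epsilon'}(p).\tag{2}$$
Since $\mathcal R^\circ_\epsilon\le\mathcal R_\epsilon$, the set $\mathcal G$ is a.e.-pure.

For regularity, let $g,K_0,K_1$ be as in its definition. Choose $\epsilon$ with $g=y$ a.e. on $K_y+2\epsilon B$. Let $\rho$ be uniform on finite $\epsilon$-nets of the sets $K_y$, labeled $y$. By (2) with $p=g$, the infimum of the risk over $\mathcal H$ is $0$. It is attained because the risk takes finitely many values.

Conversely, suppose $\mathcal H$ is regular and $\mathcal G$ is a.e.-pure. Given a mixture $p$ and $\delta>0$, choose $g\in\mathcal G$ with $\mathcal R^\circ_{\epsilon''}(g)\le\mathcal R_{\epsilon'}(p)+\delta$. The set where $\ell^\circ_{\epsilon''}(\cdot,g)=0$ is closed. Choose a compact subset $S$ of it that omits at most $\delta$ of its mass. Regularity, applied to $K_y=\bigcup_{(x,y)\in S}B_\epsilon(x)$, gives $h\in\mathcal H$ with $\mathcal R_\epsilon(h)\le\mathcal R_{\epsilon'}(p)+2\delta$. ∎

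We use purity in the following dual form. A similar duality links exact linear relaxations to closure properties in valued constraint satisfaction [9].

**Lemma A.** *Let $\mathcal G$ be a.e.-pure, $p\in\overline{\rm conv}\,\mathcal G$ and $0<\epsilon<\epsilon'$. For every finite set $Z$ of labeled points, there is a random $g$ with finitely many values in $\mathcal G$ such that*
$$\mathbb P\big(g=y\text{ a.e. on }B_\epsilon(x)\big)\ge1-\ell^\circ_{\epsilon'}((x,y),p)\quad\text{for all }(x,y)\in Z.$$

*Proof.* The vectors $\big(\ell^\circ_\epsilon(z,g)-\ell^\circ_{\epsilon'}(z,p)\big)_{z\in Z}$, for $g\in\mathcal G$, form a finite set. By a.e.-purity, every distribution on $Z$ gives one of them a nonpositive average. By the minimax theorem, some convex combination of them is nonpositive in every coordinate. ∎

## Appendix B. Proofs

### B.1 Proof of Proposition 4

*Part 1.* Let $K_y\subset U_y$ be nonempty, compact and connected. Choose $\epsilon$ with $K_y+3\epsilon B\subset U_y$. Cover $K_y$ by open $\epsilon$-balls centered on a finite set $N_y\subset K_y$. Their union is connected, so Lemma 3 applies.

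Fix $0<\delta<1/(2n+2)$. Approximate $f$ by functions $ap+b$, and convolve with a mollifier supported in $\epsilon B$. This gives a continuous $q\in\overline{\rm conv}\,\mathcal G$ and constants $a\ge0$ and $b$ with
$$|aq+b-y|\le\delta\quad\text{on }K_y+2\epsilon B,\qquad y=0,1.$$
Necessarily $a>0$. Lemma 3, with $\eta=1/a$ and tolerance $\delta/a$, gives $\mathcal R_{2\epsilon}(q)<1/2$. So some $g\in\mathcal G$ has $\mathcal R^\circ_\epsilon(g)<1/2$, and it equals $y$ a.e. on $K_y$. As the sets $K_y$ exhaust $U_y$, these classifiers converge to $f$.

*Part 2.* The cone $\mathcal W$ contains all real trigonometric polynomials with frequencies in $V$. By the Stone–Weierstrass theorem and closedness, it contains $\mathcal A(V)$. It remains to show that classifiers of the kind in part 1 are dense on $V\cong\mathbb R^r$, where $r\ge2$.

It suffices to approximate a labeling of a finite cubic grid. Choose a direction $c$ such that the centers of the cubes have distinct projections on $c^\perp$. There is a continuous graph over $c^\perp$ that passes strictly below the centers labeled $1$ and strictly above those labeled $0$. Let $f_0$ be the indicator of the region above it.

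Let $\tau$ be an increasing piecewise affine bijection of $\mathbb R$ that maps the middle $1-\delta$ fraction of each grid interval very close to its midpoint. Up to a null set, the two classes of $f_0(\tau(x_1),\dots,\tau(x_r))$ are connected open sets. This classifier agrees with the labeling on a fraction at least $(1-\delta)^r$ of every cube. ∎

### B.2 Proof of Theorem 5

Let $\mathcal G=\operatorname{cl}\mathcal H$. The implication $3\Rightarrow2$ is immediate.

For $2\Rightarrow1$, by Lemma 2 it suffices to show that *a closed lattice is a.e.-pure, for any norm*. Let $p_j\in\operatorname{conv}\mathcal G$ converge to $p$. For $0<\alpha<1$, the set $\{p_j>\alpha\}$ is a finite union of finite intersections of decision regions. Passing to the limit, $\mathbf 1\{p>\alpha\}\in\mathcal G$ whenever $\{p=\alpha\}$ is null, hence for almost every $\alpha$. The claim follows from
$$\mathcal R^\circ_\epsilon(p)=\int_0^1\mathcal R^\circ_\epsilon(\mathbf 1\{p>\alpha\})\,d\alpha .$$

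Now assume 1. By Lemma 2, $\mathcal H$ is regular and $\mathcal G$ is a.e.-pure. Let $\mathcal Q$ be the set of smooth functions in $\overline{\rm conv}\,\mathcal G$ with bounded first and second derivatives.

**Step 1: monotonicity along paths.** Fix $p\in\mathcal Q$. Write $x\prec x'$ if there is a nontrivial polygonal path from $x$ to $x'$ such that $\nabla p\cdot v>0$ throughout each closed segment, where $v$ is the direction of that segment. This relation is open.

*Claim. If $\nabla p(a)\ne0$, some sequence in $\mathcal G$ converges to $0$ on $\{x:x\prec a\}$ and to $1$ on $\{x:a\prec x\}$.*

Apply Lemma A to both labels on a finite $\epsilon^2$-net of $B_{1/\epsilon}(0)$, with budgets $\epsilon+2\epsilon^2$ and $\epsilon+3\epsilon^2$. Modify each value of $g$ on a null set so that it is constant on every open ball where it is a.e. constant. By Taylor's formula, uniformly for $x\in B_{1/\epsilon}(0)$,
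$$\mathbb P\big(g=y\text{ on }B_\epsilon(x)\big)\ge1-|p(x)-y|-\epsilon\|\nabla p(x)\|_*-O(\epsilon^2).$$
Let $x$ range over a fixed bounded set, and let $n$ be any unit vector with $\nabla p(x)\cdot n=\|\nabla p(x)\|_*$. Applying the last bound at $x\pm\epsilon n$ gives
$$\mathbb P\big(g=1\text{ on }B_\epsilon(x+\epsilon n)\big)\ge p(x)-O(\epsilon^2),$$
$$\mathbb P\big(g=0\text{ on }B_\epsilon(x-\epsilon n)\big)\ge1-p(x)-O(\epsilon^2).$$
Both balls contain $x$, so these two events are disjoint. It follows that $\mathbb P(g(x)=1)=p(x)+O(\epsilon^2)$ and that
$$\mathbb P\big(g(x)=1,\ g(x')=0\big)=O(\epsilon^2)\quad\text{for }x'\in B_\epsilon(x+\epsilon n).\tag{3}$$

Consider a closed segment with direction $v$ on which $\nabla p\cdot v>0$. Since the norm is smooth, its derivative at $n$ is $\nabla p(x)/\|\nabla p(x)\|_*$. Hence $\|n-tv\|<1$ for small $t>0$. The admissible pairs $(x,n)$ along the segment form a compact set. By compactness and convexity, there is $t_0>0$ with $\|n-tv\|\le1$ for all such pairs and all $t\in[0,t_0]$. So (3) applies to $x'=x+t\epsilon v$. A union bound over $O(1/\epsilon)$ steps gives
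$$\mathbb P\big(g(x)=1,\ g(x')=0\big)\to0\quad\text{as }\epsilon\to0,\text{ whenever }x\prec x'.\tag{4}$$

Put $a_\pm=a\pm s\nabla p(a)$ for a small $s>0$. The event $\{g(a_-)=0,\ g(a_+)=1\}$ has probability at least $p(a_+)-p(a_-)-o(1)$, which stays bounded away from $0$. Condition on this event. By (4) and dominated convergence, the set
$$\{x\prec a_-:g(x)=1\}\cup\{x\succ a_+:g(x)=0\}$$
has expected volume tending to $0$ in every bounded window. Since $\prec$ is open, $x\prec a$ implies $x\prec a_-$ for all small $s$, and similarly for $a_+$. A diagonal argument as $s\to0$ proves the claim.

**Step 2: halfspaces.** The set $\mathcal Q$ is convex and invariant. Hence $\Gamma=\overline{\{\nabla p(0):p\in\mathcal Q\}}$ is a closed convex cone containing every gradient of every member of $\mathcal Q$. Let
$$C=\{c:u\cdot c\ge0\text{ for all }u\in\Gamma\}.$$
Mollifications of members of $\mathcal G$ are nondecreasing along $C$, so $\mathcal G\subseteq\mathcal M(C)$.

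Let $u=\nabla p(0)\ne0$ with $p\in\mathcal Q$. For fixed $x$ and all small $r>0$, we have $0\prec rx$ if $u\cdot x>0$, and $rx\prec0$ if $u\cdot x<0$. By Step 1, we can choose $g_r\in\mathcal G$ with $g_r(r\,\cdot)\to\mathbf 1\{u\cdot x>0\}$ as $r\to0$. By invariance and closedness, $\mathcal G$ contains $\mathbf 1\{u\cdot x>t\}$ for all $u\in\Gamma\setminus\{0\}$ and all $t$.

**Step 3: the case where $\Gamma$ is a subspace.** Here $\mathcal M(C)=\mathcal A(\Gamma)$, and $\dim\Gamma\ge2$ because $\mathcal H$ is not one-dimensional. For $u\in\Gamma\setminus\{0\}$, the cone $\mathcal W$ contains $\pm\mathbf 1\{u\cdot x>t\}$, and therefore $\cos(u\cdot x+\theta)$. Proposition 4 gives $\mathcal G=\mathcal M(C)$.

**Step 4: the remaining case.** Take $u_0\in\Gamma$ with $-u_0\notin\Gamma$. Separation gives $c\in C$ with $u_0\cdot c>0$. Then $\Gamma_+=\{u\in\Gamma:u\cdot c>0\}$ is dense in $\Gamma$. Let $\mathcal E$ be the set of members of $\mathcal G$ whose decision region is the epigraph, in direction $c$, of a continuous function on $c^\perp$. It contains the halfspaces with normals in $\Gamma_+$.

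We show that $\mathcal E$ is a lattice. Let $g_1,g_2\in\mathcal E$, and let $p\in\mathcal Q$ be a Gaussian smoothing of $(g_1+g_2)/2$. Then $\nabla p\cdot c>0$ everywhere, and $p$ increases from $0$ to $1$ along every line in direction $c$. So $x\mapsto(P_{c^\perp}x,p(x))$ is a diffeomorphism onto $c^\perp\times(0,1)$.

If $p(x)<p(x')$, pull back the segment between the images of $x$ and $x'$ and inscribe a fine polygon. This shows $x\prec x'$. The level sets of $p$ are null, so Step 1 gives $\mathbf 1\{p>\alpha\}\in\mathcal G$ for $0<\alpha<1$. Taking $\alpha=1/4$ and $\alpha=3/4$ and letting the variance tend to $0$ yields $\max(g_1,g_2),\min(g_1,g_2)\in\mathcal E$.

Thus $\operatorname{cl}\mathcal E\subseteq\mathcal G$ is a closed lattice. It contains the constants and all halfspaces with normals in $\Gamma\setminus\{0\}$.

Let $g\in\mathcal M(C)$ and $A=\{g*\varphi>1/2\}$ for a mollifier $\varphi$. Then $A+C\subseteq A$. If $x\in A$ and $x'\notin A$, then $x'-x\notin C$, so $u\cdot x>u\cdot x'$ for some $u\in\Gamma$. By compactness, a finite union of finite intersections of such halfspaces separates any compact subset of $A$ from any compact subset of its complement. Hence $\mathbf 1_A\in\operatorname{cl}\mathcal E$. Shrinking the support of $\varphi$ gives $g\in\mathcal G$. ∎

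### B.3 Proofs of Theorem 6 and Corollary 7

Write $\mathcal G=\operatorname{cl}\mathcal H$ and $P_j=P_{V_j}$. By Lemma 2, we must characterize a.e.-purity of $\mathcal G$.

**Sufficiency.** Condition (1) makes the $V_j$ independent, so $T=(P_1,\dots,P_m)$ maps onto $\prod_jV_j$. The two sides of (1) are the support functions of $TB$ and $\prod_jP_jB$, so these sets are equal. The image under $T$ of Lebesgue measure on $B$ has the same null sets as Lebesgue measure on $TB$.

By weak-$*$ compactness in $L^\infty$, each $p\in\overline{\rm conv}\,\mathcal G$ is a convex combination $\sum_j\lambda_jp_j$ with $p_j\in\overline{\rm conv}\,\mathcal G_j$. We have $|p-y|=\sum_j\lambda_j|p_j-y|$, and the product structure gives
$$\mathcal R^\circ_{\epsilon'}(p)=\sum_j\lambda_j\mathcal R^\circ_{\epsilon'}(p_j).$$
Each $\mathcal G_j$ is a.e.-pure, either by assumption or because it is a closed lattice. Hence so is $\mathcal G$.

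**Necessity.** By symmetry, $\mathcal W$ is a closed invariant linear space. As in ridge function approximation [11], we study it through its frequencies. Let
$$\Lambda=\{u:\cos(u\cdot x)\in\mathcal W\}.$$
This set is closed and stable under multiplication by real scalars. For $0\ne u\in\Lambda$, invariance and the Stone–Weierstrass theorem put every bounded measurable function of $u\cdot x$ in $\mathcal W$. By Proposition 4, the halfspaces with normal $u$ then lie in $\mathcal G$.

For a bounded function $w$, let $\operatorname{sp}(w)$ be the support of its distributional Fourier transform $\hat w$. Then
$$\operatorname{sp}(w)\subseteq\Lambda\quad\text{for every bounded }w\in\mathcal W.\tag{5}$$
Indeed, a continuous functional annihilating $\mathcal W$ is given by a bounded, compactly supported real function $\psi$. It annihilates all translates of $w$, so $\psi(-\,\cdot)*w=0$. Taking Fourier transforms gives $\int\psi(x)e^{iu\cdot x}dx=0$ for $u\in\operatorname{sp}(w)$. The Hahn–Banach theorem gives (5). A bounded function with spectrum in $\{0\}$ is constant, so $\Lambda\ne\{0\}$.

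**Step 1: a matching penny configuration of halfspaces.** Suppose $u_1,\dots,u_k\in\Lambda\setminus\{0\}$ satisfy $\|\sum u_j\|_*<\sum\|u_j\|_*$. Choose $\delta\in(0,1)$ with $(1+\delta)\|\sum u_j\|_*<(1-\delta)\sum\|u_j\|_*$, and set
$$h_j=\mathbf 1\{u_j\cdot x>-(1-\delta)\|u_j\|_*\},\qquad p=\frac1k\sum_jh_j.$$
Each $h_j$ vanishes on a nonempty open subset of $B$. Summing the defining inequalities shows that they do not all vanish at any point of $(1+\delta)B$.

The $k$ hyperplanes cut $\mathbb R^d$ into open cells $Q$, on each of which $p$ has a constant value $p(Q)$. The *core* of $Q$ is the union of the closed unit balls contained in $Q$.

*Claim. There is a random $w$ with finitely many values, each a weak-$*$ limit of members of $\mathcal G$, such that:*

- *(a) on each nonempty core, $w$ is a.e. equal to $0$ or a.e. equal to $1$, the latter with probability $p(Q)$;*
- *(b) with positive probability, $w=1$ a.e. on $B$.*

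For each cell, the centers of the unit balls it contains form an open convex set. Choose increasing finite subsets of it with dense union, such that at each stage the open unit balls around them have connected union. These unions exhaust the core.

At each stage, apply Lemma A to both labels at all chosen centers and to the labeled point $(0,1)$. Use budgets $1$ and $\epsilon'\in(1,1+\delta)$, with $\epsilon'$ so close to $1$ that the balls around the chosen centers stay in their cells. At each center the two guaranteed probabilities sum to $1$. So $g$ is a.e. constant on each ball, and hence on each connected union, where it equals $1$ with probability $p(Q)$. Moreover, $g=1$ a.e. on $B$ with probability at least $1/k$.

Define the *type* of $g$ as this list of constants, together with whether $g=1$ a.e. on $B$. There are finitely many types. Pass to a subsequence of stages along which their probabilities converge. For each type with positive limiting probability, take a weak-$*$ limit of representatives. This proves the claim. Since $\mathcal W$ is closed and convex, it contains all values of $w$.

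**Step 2: if $u,v\in\Lambda$ and $\|u+v\|_*<\|u\|_*+\|v\|_*$, then $L=\operatorname{span}(u,v)\subseteq\Lambda$.** We may assume that $u,v$ are independent. Call a function *tubular* if it vanishes a.e. wherever $P_Lx$ is sufficiently large.

Apply Step 1 to $u,v$, and fix a value $w$ as in (b). Let $w_0$ be constant on each of the four cells and equal to $w$ on the cores. A point lies in a core if it is on neither hyperplane and is at distance more than $2$ from at least one of them. Hence $w-w_0$ is tubular. For $x_*$ on both hyperplanes, $w(x_*+\lambda(\cdot-x_*))\to w_0$ as $\lambda\to\infty$, so $w_0\in\mathcal W$.

By (a), $w_0$ is one of $h_1$, $h_2$, $\min(h_1,h_2)$ and $\max(h_1,h_2)$. In the first two cases, $r=w-w_0$ is nonzero by (b). In the other two, choose $a,b$ with $u\cdot a=v\cdot b=1$ and $u\cdot b=v\cdot a=0$, and put
$$r=\Delta_a\Delta_bw_0=\pm(\Delta_ah_1)(\Delta_bh_2).$$
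In every case, $r\in\mathcal W$ is nonzero, bounded and tubular.

The spectrum of $r$ is invariant under translation by $L$. To see this, suppose $\hat r$ vanishes on a product $O\times O'$ of nonempty open subsets of $L$ and $L^\perp$. For a test function $\chi$ supported in $O'$, the function $F(s)=\int r(s,t)\hat\chi(t)\,dt$ on $L$ has compact support. Its Fourier transform is analytic and vanishes on $O$, so $F=0$. Thus $\hat r$ vanishes on $L\times O'$.

By (5), $\xi+L\subseteq\Lambda$ for some $\xi$. Since $\Lambda$ is a closed cone, $L\subseteq\Lambda$.

**Step 3: $\Lambda$ is a finite union of subspaces.** On $\Lambda\setminus\{0\}$, write $u\sim v$ if $\operatorname{span}(u,v)\subseteq\Lambda$. Suppose $u\sim v\sim v'$, and let $a,b\in\mathbb R$. For small $\eta>0$, Step 2 applies to $v+\eta au$ and $-v+\eta bv'$, which gives $au+bv'\in\Lambda$. So $\sim$ is an equivalence relation, and each class together with $0$ is a subspace.

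By Step 2, vectors from different subspaces satisfy
$$\|u+v\|_*=\|u\|_*+\|v\|_*.\tag{6}$$
Dual unit vectors from different subspaces are thus at distance $2$, so there are finitely many subspaces $V_1,\dots,V_m$.

Any two or three of them are independent. Indeed, if vectors from three different subspaces sum to $0$, then by (6) the norm of each is the sum of the other two norms, so all three vanish.

**Step 4: each $g\in\mathcal G$ lies in some $\mathcal A(V_j)$.** Let $a_j\in V_j^\perp$. By (5), the function $\prod_j(e^{ia_j\cdot\xi}-1)$ vanishes on $\operatorname{sp}(g)$. A distribution of order $N$ annihilates test functions that vanish on its support together with their derivatives up to order $N$ [8, Theorem 2.3.3]. Since $\hat g$ has finite order, some power of $\Delta_{a_1}\cdots\Delta_{a_m}$ annihilates $g$. For bounded $f$, the identity $\Delta_a^2f=0$ implies $\Delta_af=0$. Therefore
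$$\Delta_{a_1}\cdots\Delta_{a_m}g=0\quad\text{for all }a_j\in V_j^\perp.$$

We use the averaging argument known from periodic decompositions (cf. [10]). Let $f_m$ be a weak-$*$ limit point of the averages of translates of $g$ over growing balls in $V_m^\perp$. It is a bounded function of $P_mx$. The function $\Delta_{a_1}\cdots\Delta_{a_{m-1}}g$ is invariant under $V_m^\perp$, so $\Delta_{a_1}\cdots\Delta_{a_{m-1}}(g-f_m)=0$. By induction, $g=\sum_jf_j$, where $f_j$ is a bounded function of $P_jx$.

If at most one $f_j$ is nonconstant, we are done. Otherwise, say that $f_1$ and $f_2$ are nonconstant, and take $0\ne s_2\in\operatorname{sp}(f_2)$. In suitable linear coordinates $f_1f_2$ is a tensor product, so $\operatorname{sp}(f_1f_2)=\operatorname{sp}(f_1)+\operatorname{sp}(f_2)$. Solving $g^2=g$ for $f_1f_2$ shows that
$$\operatorname{sp}(f_1)+s_2\subseteq\bigcup_{i\le j,\ (i,j)\ne(1,2)}(V_i+V_j).$$
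By the independence in Step 3, the coset $V_1+s_2$ misses every term with $i=1$ and meets each other term at most once. Hence $\operatorname{sp}(f_1)$ is finite. The same argument applies to every nonconstant $f_j$. So $g$ has finite spectrum and is a.e. equal to a continuous function. Being binary, it is constant.

**Step 5: condition (1).** Suppose (1) fails. Discard the zero vectors, relabel, and apply Step 1 to the remaining $u_j\in V_j$, $j\le k$. By Step 4, each value of $w$ is a function of a single $P_ix$, since this property passes to weak-$*$ limits.

Fix $j\le k$. Choose $t\in V_j^\perp$ with $u_i\cdot t\ne0$ for all $i\ne j$, which is possible because $u_i\notin V_j$. For $y=0,1$, let $Q^y$ be the cell where $h_j=y$ and $h_i=\mathbf 1\{u_i\cdot t>0\}$ for $i\ne j$. If $x$ is not on the $j$th hyperplane, then $x+st$ lies in the core of $Q^{h_j(x)}$ for all large $s$.

We have $p(Q^1)-p(Q^0)=1/k$. By (a), with probability at least $1/k$, $w$ equals $y$ on the core of $Q^y$ for both $y$. On this event $w(\cdot+st)\to h_j$ as $s\to\infty$. If $w$ is a function of $P_ix$, then so is this limit, which forces $i=j$. Then $w(\cdot+st)=w$, and so $w=h_j$.

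Thus $\mathbb P(w=h_j)\ge1/k$ for each $j$, and these $k$ events are disjoint. So $w$ is always one of the $h_j$, which contradicts (b).

**Step 6: the blocks.** Let $\mathcal G_j=\mathcal G\cap\mathcal A(V_j)$. If $\dim V_j\ge2$, Proposition 4 gives $\mathcal G_j=\mathcal A(V_j)$.

Suppose $\dim V_j=1$. By (1), there is a linear map $\pi$ with $P_j\pi=P_j$ and $P_i\pi=0$ for $i\ne j$. Applying $\pi$ to the data does not change the risk of any function of $P_jx$. On the new data, the loss of a member of another block depends only on the label, and it equals $1$ for at least one label. Such a classifier is no better than a constant. The constants lie in $\mathcal G_j$, as limits of halfspaces. So $\mathcal G_j$ inherits a.e.-purity from $\mathcal G$. ∎

**Proof of Corollary 7.** If $\dim V_j\ge2$, regularity implies that $\mathcal H$ shatters every finite subset of $V_j$. This proves part 1. In part 2, $\Lambda$ is a nonzero rotation-invariant cone, so $\Lambda=\mathbb R^d$. Proposition 4 and regularity give universality. ∎

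### B.4 Proof of Theorem 8

By rescaling, assume $\epsilon$ is a fixed constant with $2\epsilon B\subseteq[-1,1]^d$. All data will lie in the plane of the first two coordinates, and the mixture will depend only on those coordinates.

Let $N=v+1$. Some labeling $(y_i)$ of the points $(10i,0)$, $1\le i\le N$, is not realized by $\mathcal F$. Define two connected combs,
$$K_1=\big([10,10N]\times\{5\}\big)\cup\bigcup_{y_i=1}\{10i\}\times[0,5],$$
$$K_0=\big([10,10N]\times\{-5\}\big)\cup\bigcup_{y_i=0}\{10i\}\times[-5,0].$$
Cover them by $n=O(N)$ open $\epsilon$-balls centered on them, and take the distribution of Lemma 3. Every $h\in\mathcal F$ has $\mathcal R_\epsilon(h)\ge1/2$.

Let $\sigma$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Let $\beta$ be smooth, equal to $1$ on $[-2,2]^2$ and supported in $[-3,3]^2$. The function
$$f(x)=\sigma(x_2)+\sum_{i=1}^N\beta(x_1-10i,x_2)\big(y_i-\sigma(x_2)\big)$$
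equals $y$ on $K_y+2\epsilon B$. Each term of the sum is a translate of one of two fixed functions $b\in C_c^\infty(\mathbb R^2)$.

Each such $b$ is an integral of halfspaces, by a standard Fourier argument (cf. [1]). Put $u_\theta=(\cos\theta,\sin\theta)$ and
$$b_\theta(t)=(2\pi)^{-2}\int_{\mathbb R}|r|\,\hat b(ru_\theta)e^{irt}\,dr.$$
The functions $r|r|\hat b(ru_\theta)$ are bounded in $H^1(\mathbb R)$, so the derivatives $b_\theta'$ are bounded in $L^1(\mathbb R)$. Also $b_\theta(-\infty)=0$. Fourier inversion in polar coordinates gives
$$b(x)=\int_0^\pi b_\theta(u_\theta\cdot x)\,d\theta=\int_0^\pi\!\!\int_{\mathbb R}b_\theta'(t)\,\mathbf 1\{u_\theta\cdot x>t\}\,dt\,d\theta.$$
The term $\sigma(x_2)$ is itself a mixture of halfspaces. So $f$ is an integral of halfspaces against a signed measure $\nu$ with $\|\nu\|=O(N)$.

Draw a halfspace from $|\nu|/\|\nu\|$, and exchange its labels if its sign is negative. The resulting mixture is $p=\text{const}+f/\|\nu\|$. Lemma 3, with $\eta=1/\|\nu\|$ and $\delta=0$, gives $\mathcal R_{2\epsilon}(p)\le1/2-\Omega(N^{-2})$. ∎

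### B.5 Proof of Theorem 9

First let $\rho$ have finite support. Let $z_1<\dots<z_n$ be the endpoints of the balls around the data points. A *window* is the set of the $z_i$ in one such ball. Put $p_i=p(z_i)$. Restricting the attacker to windows can only lower the risk of $p$.

Let $U(p)=\sum_i(p_{i+1}-p_i)_+$ and $D(p)=\sum_i(p_i-p_{i+1})_+$. A binary sequence has at most $k$ changes if and only if
$$\begin{cases}U\le r\ \text{ and }\ D\le r,&\text{if }k=2r,\\ p_1+U\le r\ \text{ and }\ 1-p_1+D\le r,&\text{if }k=2r-1.\end{cases}\tag{7}$$
In the second case, the two quantities count the runs of ones and of zeros. All four quantities are convex in the sequence, so the mixture satisfies (7).

**Flattening.** This step is a discrete form of morphological smoothing [16]. Suppose the sequence is not monotone on some window. That window contains a maximal constant run $J$ and its two neighboring points, whose values are both lower or both higher. Assume they are lower, as the other case is symmetric.

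The run $J$ lies in the interior of a ball, and all balls have the same length. So $J$ contains no window, and every window that meets $J$ contains one of its neighbors. Lower the value on $J$ to the larger of the two neighboring values. No window minimum changes and no window maximum increases. Condition (7) is preserved, and the number of runs decreases. After finitely many steps, the sequence is monotone on every window and its risk has not increased.

**Rounding.** We use systematic sampling [12]. Let
$$A_i=p_1+\sum_{j<i}(p_{j+1}-p_j)_+,\qquad D_i=\sum_{j<i}(p_j-p_{j+1})_+,$$
so that $p_i=A_i-D_i$. For $\theta$ uniform on $[0,1)$, define
$$g_i=\lfloor A_i+\theta\rfloor-\lfloor D_i+\theta\rfloor\in\{0,1\}.$$
Then $\mathbb Eg_i=p_i$. At each step at most one of $A$ and $D$ moves, so $g$ can only move in the same direction as $p$. On each window, the same endpoint is therefore an optimal attack on $p$ and on every $g$. The expected risk of $g$ equals the risk of the flattened sequence.

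The four quantities in (7), evaluated at $g$, are
$$\lfloor A_n+\theta\rfloor-\lfloor p_1+\theta\rfloor,\qquad\lfloor D_n+\theta\rfloor,\qquad\lfloor A_n+\theta\rfloor,\qquad\lfloor1+D_n+\theta\rfloor-\lfloor p_1+\theta\rfloor.$$
Each is at most the ceiling of the corresponding quantity for $p$, so $g$ satisfies (7). Extend $g$ by the value $g_i$ on $[z_i,z_{i+1})$, and by its end values outside $[z_1,z_n)$. This gives a member of $\mathcal S_k$ whose loss on each ball equals its loss on the window. Some value of $\theta$ proves the theorem for finitely supported $\rho$.

For general $\rho$, apply this to the empirical distributions of an i.i.d. sample. For each $h\in\mathcal S_k$ and each label, the points with adversarial loss $1$ form a union of at most $k+1$ intervals. By the Glivenko–Cantelli theorem, the empirical risks converge uniformly over $\mathcal S_k$. The empirical risk of $p$ converges by the law of large numbers, and the inequality passes to the limit. ∎
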